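# Factored value functions for processes whose random local updates preserve the stationary distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a factored Markov process is often approximated by a sum of terms, each involving few state variables. In general, the number of variables needed per term is exponential in the horizon $H=1/(1-\gamma)$. We show that it is nearly linear in $H$ for *balanced* processes. In these, a time step consists of a bounded number of rounds of local updates, each of which preserves the stationary distribution and has a local spectral gap. The result covers Gibbs samplers on bounded-degree networks at every temperature, and extends to all reversible dynamic Bayesian networks of bounded in-degree. For local rewards, terms with $O(H\log^7(H/\varepsilon))$ variables achieve relative error $\varepsilon$ in the stationary-weighted norm. Neither weak coupling nor global mixing is assumed. A deterministic algorithm finds the approximation without computing or sampling the stationary distribution. The bound is optimal up to logarithmic factors, and it fails in the max norm. We also give a polynomial bound for region-based policies that act locally on a balanced environment, started from a stationary distribution whose conditional probabilities are bounded below.

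## 1 Introduction

A factored Markov process has a short description, but its value function usually depends on all the state variables jointly. Koller and Parr [1999] proposed that the structure often survives approximately. They represented the value function as a sum of terms over small clusters of variables, and measured error in the Euclidean norm weighted by the stationary distribution. Their guarantee compares the computed function with the best function of this form. It leaves open whether the best function is any good.

Call the largest number of variables in a term the *order* of the approximation. The standard bound on the order comes from following influence through the network. A reward collected $t$ steps from now depends only on variables within distance $O(t)$, and discounting lets us stop at roughly the horizon $H$. On a general graph of bounded degree, such a neighborhood contains exponentially many variables. The tables in the approximation are then doubly exponential in $H$.

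We show that this bound is exponentially too large for a broad class of strongly coupled processes. We assume that each local update, taken by itself, preserves the stationary distribution and involves some randomness, measured by a spectral gap of its own small table. We call such processes *balanced*. They may have phase transitions, conservation laws and exponentially long mixing times. For local rewards, their value functions have approximations of order $O(H\log^7(H/\varepsilon))$ in the weighted norm, whatever the size of the network. The same holds for every reversible dynamic Bayesian network (DBN) of bounded in-degree.

Three issues arise. The first is to control a single dynamic programming step. An exact step can multiply the order by a constant. We show that an accurate approximate step raises it from $k$ to only about $k+\sqrt k$.

The second is to use few steps, and to do so without access to the weights. We show that about $\sqrt H$ steps of the process and its time reversal suffice. The resulting algorithm reads only the local tables. It therefore applies even when sampling from the stationary distribution is NP-hard.

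The third is whether the result is the right one. We prove a lower bound that matches it up to logarithmic factors. We also show that balanced processes can require exponential order in the max norm, so the weighting chosen by Koller and Parr is essential.

Finally, we let an agent act on a balanced environment through arbitrary local actions. We assume that the environment starts in a stationary distribution whose conditional probabilities are bounded below. Policies given by short conjunctive rules then have approximate value functions of order polynomial in $H$, and these are accurate enough to guide a step of policy improvement.

## 2 Preliminaries

A state $\mathbf x$ assigns values in finite domains to $X_1,\dots,X_n$. We view a transition model as the operator $(Pf)(\mathbf x)=\sum_{\mathbf x'}P(\mathbf x'\mid\mathbf x)f(\mathbf x')$, and call $Pf$ the *backprojection* of $f$. For a reward $R$ and discount $0\le\gamma<1$, the value function is $V=(I-\gamma P)^{-1}R$. A function has *order* $k$ if it is a sum of terms, each depending on at most $k$ variables.

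Fix a stationary distribution $\rho$. It need not be unique or have full support. We write $\rho(f)$ for the mean of $f$, and
$$\langle f,g\rangle=\rho(fg),\qquad \|f\|^2=\langle f,f\rangle,\qquad \sigma(f)=\|f-\rho(f)\|.$$
Adjoints and operator norms refer to this inner product, and we identify functions that agree on the support of $\rho$. By Jensen's inequality, a transition model that preserves $\rho$ has norm at most 1.

**Example 2.1:** Let $H=1/(1-\gamma)\ge2$ and $u=\lfloor H\rfloor$, so that $\gamma^u\ge1/4$. Place signs $\pm1$ on a complete binary tree of depth $2u-1$. At each step, every internal node takes the product of its children's previous signs, and every leaf draws a fresh uniform sign. The uniform distribution is stationary. Let $R$ be the sign of the root, and $\chi_t$ the product of all signs at depth $t$. Then $V=\sum_{t<2u}\gamma^t\chi_t$. The terms with $t\ge u$ carry at least $1/17$ of the variance, and are orthogonal to every function of order less than $2^u$. Error $\sigma(V)/5$ therefore requires order $2^{\lfloor H\rfloor}$. ∎

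To describe the processes that avoid this behavior, we break a time step into pieces. A *move* is a transition model $Q$ that reads only the variables in some set, its *scope*, and changes only those in a subset, its *target*. Suppose that $Q$ preserves $\rho$. Then
$$E=\lim_{t\to\infty}\frac1t\sum_{j<t}Q^j$$
is a move with the same scope and target. By the mean ergodic theorem, it is the orthogonal projection onto the functions fixed by $Q$. We say that $Q$ has *gap* $\eta$ if $\|Q-E\|\le1-\eta$.

Once the variables outside the target are fixed, $Q$ is a small Markov chain. The distribution $\rho$ vanishes on its transient states, and on each recurrent class it is proportional to the stationary law of that class. The adjoint $Q^*$ is therefore the move that runs each recurrent class backwards. It has the same scope, target and gap as $Q$. Both $E$ and $Q^*$ can be computed from the table of $Q$ alone.

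A *gate* applies one of finitely many moves with a common scope and target. The move is drawn independently of the state and of the other gates. A *layer* is a set of gates applied simultaneously, where no gate's target meets another gate's scope.

**Definition 2.2:** $P$ is *balanced*, with parameters $(b,\ell,\eta)$, if it is a product of $\ell$ layers in which every move preserves $\rho$, has a scope of at most $b$ variables, and has gap $\eta>0$.

A move that resamples its target from a conditional distribution of $\rho$ satisfies $Q=E$, and so has gap 1. The identity also has gap 1. Thus a Gibbs sampler that sweeps the color classes of a bounded-degree Markov network is balanced with $\eta=1$, whatever the potentials. Its updates may also be skipped with arbitrary fixed probabilities. Moves need not be reversible: a table that preserves $\rho$ and has a positive diagonal has a positive gap, depending only on that table.

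Throughout, $R$ has order $b$. The *interaction graph* joins two variables if they occur together in a scope or in a reward term. Unless stated otherwise, constants in $O(\cdot)$ depend only on $b,\ell,\eta$.

## 3 Low-order backprojection

Consider one layer $L$, and suppose for now that each gate $i$ has a single move $Q_i$. Put
$$A_i=I-E_i,\qquad D_i=Q_i-E_i.$$
Then $A_i$ is an orthogonal projection, $D_i=A_iD_i=D_iA_i$, and $\|D_i\|\le1-\eta$. Both operators annihilate any function that ignores the target of gate $i$. Operators belonging to different gates commute.

For a set $S$ of gates, let $A_S$ and $D_S$ denote the corresponding products, and let
$$\Pi_S=A_S\prod_{i\notin S}E_i .$$
The $\Pi_S$ are mutually orthogonal projections that sum to $I$ and commute with every $A_i$ and $D_i$. On the range of $\Pi_S$, the layer $L=\prod_i(E_i+D_i)$ equals $D_S$, and the operator $N=\sum_iA_i$ is multiplication by $|S|$. Also, $D_U$ vanishes there unless $U\subseteq S$.

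The targets in a layer are disjoint, so a term with at most $K$ variables meets at most $K$ of them. It follows that
$$\Pi_Sf=0\quad\text{whenever $f$ has order $K$ and }|S|>K.\tag{1}$$
On functions of order $K$, then, $N$ takes only the values $0,\dots,K$, however large the network is. We can single out the value 0 with a polynomial of degree about $\sqrt K$.

Fix integers $s\ge2$ and $K\ge2s$. Let $\mathsf T_j$ be the Chebyshev polynomials, let $a=\lceil2\sqrt{sK}\ln K\rceil$, and define
$$p(t)=\frac{\mathsf T_a\!\left(\frac{K+s-2t}{K-s}\right)}{\mathsf T_a\!\left(\frac{K+s}{K-s}\right)}\prod_{j=1}^s\Big(1-\frac tj\Big).$$
We have $p(0)=1$ and $p(1)=\dots=p(s)=0$. At an integer $s<t\le K$, the numerator is at most 1 in absolute value, and the product is at most $K^s$. The denominator is at least
$$\frac12\Big(\frac{\sqrt K+\sqrt s}{\sqrt K-\sqrt s}\Big)^a\ge\frac12e^{2a\sqrt{s/K}}\ge\frac12K^{4s}.$$
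Hence $|p(t)|\le2K^{-3s}$ for $t=1,\dots,K$.

Write $p(t)=\sum_jc_j\binom tj$. We replace the layer by
$$\tilde L=\sum_{|U|\le s}D_U\,p(N-|U|)=\sum_{|U|\le s}\ \sum_{U'\cap U=\emptyset}c_{|U'|}D_UA_{U'}.\tag{2}$$
The two forms agree because $D_UA_i=D_U$ for $i\in U$, and the remaining $A_i$ are commuting projections.

The first form gives the error. Consider the range of $\Pi_S$, where $|S|\le K$. If $|S|\le s$, the term $U=S$ reproduces $L$. Otherwise that term is absent, but $L$ has norm at most $e^{-\eta s}$ on this range. There are at most $(K+1)^s$ other nonzero terms, each of norm at most $2K^{-3s}$, so together they contribute at most $2e^{-s}$. By (1) and orthogonality,
$$\|\tilde Lf-Lf\|\le3e^{-\eta s}\|f\|\quad\text{for every $f$ of order }K.\tag{3}$$
Moreover, $\tilde L$ commutes with $\Pi_\emptyset$ and is the identity on its range, which contains the constants. So $\tilde L$ fixes constants and preserves means.

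The second form gives the order. Each summand involves at most $2s+a\le5\sqrt{sK}\ln K$ gates, and each gate adds at most $b$ variables to a term. A summand annihilates a term unless all of its gates touch that term. Clusters that are connected in the interaction graph therefore stay connected.

If gates have several moves, we average (2) over the draws. This replaces each $A_i$ and $D_i$ in the second form by its mean, and all the conclusions persist. Finally, let $\tilde P$ be the product of the $\ell$ modified layers. As long as the order stays at most $K$, its relative error is at most $(1+3e^{-\eta s})^\ell-1$. Applying this bound to $f-\rho(f)$ proves the following.

**Theorem 3.1:** *Let $P$ be balanced. Let $s\ge2$ and $K\ge2s$, suppose that $\xi=6\ell e^{-\eta s}\le1$, and put $w=5b\ell\sqrt{sK}\ln K$. The linear operator $\tilde P$ is determined by the local tables, fixes constants and preserves means. If $f$ has order $k\le K-w$, then $\tilde Pf$ has order $k+w$, and*
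$$\|\tilde Pf-Pf\|\le\xi\,\sigma(f).$$
*The same holds for $P^*$, which is balanced with the same parameters.*

## 4 Value determination without weights

Theorem 3.1 allows about $\sqrt K$ backprojections before the order reaches $K$. Ordinary dynamic programming takes about $H$ of them, which would give order about $H^2$. To do better, we use Chebyshev acceleration. This requires a self-adjoint operator, so we first compare $P$ with its symmetric part.

In this section we work modulo constants, identifying each function with its mean-zero part. We let $H\ge2$ be any number such that
$$\langle f,(I-\gamma P)f\rangle\ge\|f\|^2/H\quad\text{whenever }\rho(f)=0.\tag{4}$$
Every $H\ge1/(1-\gamma)$ satisfies (4). If $P$ contracts mean-zero functions by a factor $1-1/\tau$, then so does every $H\ge\tau$, for all discounts.

Write $I-\gamma P=M+J$, where $M=I-\gamma(P+P^*)/2$ and $J^*=-J$. The spectrum of $M$ lies in $[1/H,2]$.

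**Lemma 4.1:** *If $P$ is balanced, then $\|M^{-1/2}JM^{-1/2}\|\le\kappa$, where $\kappa=8\ell/\eta$.*

**Proof:** We allow complex functions. For a layer with fixed moves, let $u=(I-\Pi_\emptyset)f$. The layer fixes $f-u$, preserves the range of $I-\Pi_\emptyset$, and has norm at most $1-\eta$ there. Therefore
$$|\langle f,(I-L)f\rangle|\le2\|u\|^2,\qquad\|f-Lf\|^2\le4\|u\|^2,\qquad\|f\|^2-\|Lf\|^2\ge\eta\|u\|^2.$$
By convexity, these inequalities also hold for random moves, with $\|u\|^2$ replaced by its average over the draws.

Let $f_0=f,f_1,\dots,f_\ell=Pf$ be the results of applying the layers in turn. Put $d_j=f_{j-1}-f_j$ and $\mathcal E=\|f\|^2-\|Pf\|^2$. Since $f=f_{j-1}+\sum_{i<j}d_i$,
$$|\langle f,(I-P)f\rangle|\le\sum_j|\langle f_{j-1},d_j\rangle|+\frac12\Big(\sum_j\|d_j\|\Big)^2\le\frac{2+2\ell}\eta\,\mathcal E.$$
Also $\mathcal E\le\mathcal E+\|f-Pf\|^2=2\operatorname{Re}\langle f,(I-P)f\rangle$. As $I-\gamma P=(1-\gamma)I+\gamma(I-P)$, we obtain $|\langle f,Jf\rangle|\le\kappa\langle f,Mf\rangle$. The operator $M^{-1/2}JM^{-1/2}$ is skew-adjoint, so this bound on its quadratic form bounds its norm. ∎

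Put $\alpha=1/(1+\kappa^2)$ and $\|f\|_M^2=\langle f,Mf\rangle$. Consider the update
$$v\ \longmapsto\ v+\alpha M^{-1}(R+\gamma Pv-v).\tag{5}$$
It multiplies the error $V-v$ by $(1-\alpha)I-\alpha M^{-1}J$. By Lemma 4.1 and skew-adjointness, the squared $M$-norm of the error is multiplied by at most $(1-\alpha)^2+\alpha^2\kappa^2=1-\alpha$. Logarithmically many updates therefore suffice.

It remains to apply $M^{-1}$. The operator $Y=((2H+1)I-2HM)/(2H-1)$ has spectrum in $[-1,1]$. The generating function of the Chebyshev polynomials gives
$$M^{-1}=\sqrt{H/2}\,\Big(I+2\sum_{j\ge1}\beta^j\,\mathsf T_j(Y)\Big),\qquad\beta=\frac{\sqrt{2H}-1}{\sqrt{2H}+1}\le e^{-1/\sqrt H}.\tag{6}$$
Let $\tilde Y$ be $Y$ with $P$ and $P^*$ replaced by their approximations from Theorem 3.1.

Given $0<\varepsilon<1$, the algorithm proceeds as follows.

1. Set $\zeta=\varepsilon/(24\sqrt H)$, $r=\lceil\sqrt H\ln(4H/\zeta)\rceil$ and $t_0=\lceil(4/\alpha)\ln(3\sqrt H/\varepsilon)\rceil$.
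2. Choose the least $s\ge2$ with $\xi\le\zeta/(24Hr^3)$, and then the least $K\ge2s$ with $b+(t_0(r+1)+1)w\le K$.
3. Set $v_0=0$. For $t=0,\dots,t_0-1$, compute:

   (a) $g=R+\gamma\tilde Pv_t-v_t$;

   (b) $u_0=g$, $u_1=\tilde Yu_0$, and $u_{j+1}=2\tilde Yu_j-u_{j-1}$ for $1\le j<r$;

   (c) $v_{t+1}=v_t+\alpha\hat g$, where $\hat g=\sqrt{H/2}\,\big(u_0+2\sum_{j=1}^r\beta^ju_j\big)$.

**Order.** Each pass through step 3 adds at most $(r+1)w$ to the order. By step 2, Theorem 3.1 applies to every backprojection, with one to spare. Since $t_0r=O(\sqrt H\log^2(H/\varepsilon))$ and $s=O(\log(H/\varepsilon))$, step 2 gives $K=O(H\log^7(H/\varepsilon))$.

**Error of the inner loop.** Each step of (b) differs from the exact recurrence by a function $\delta_j$ with $\|\delta_j\|\le4\xi\|u_j\|$. Let $\mathsf U_j$ be the Chebyshev polynomials of the second kind, for which $\|\mathsf U_j(Y)\|\le j+1$. Solving the recurrence gives
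$$u_j-\mathsf T_j(Y)g=\sum_{i<j}\mathsf U_{j-1-i}(Y)\,\delta_i .$$
As $8r^2\xi\le1$, induction on $j$ shows that this difference has norm at most $8j^2\xi\|g\|$, and that $\|u_j\|\le2\|g\|$. Adding the tail of (6),
$$\|\hat g-M^{-1}g\|\le\big(12\sqrt H\,r^3\xi+2He^{-r/\sqrt H}\big)\|g\|\le\zeta\|g\|.$$

**Error of the outer loop.** Let $e_t=V-v_t$. Then $\|g\|\le2\|e_t\|+\xi\|v_t\|$, so step 3 differs from (5) by at most
$$\alpha\big(\zeta\|g\|+H\xi\|v_t\|\big)\le\alpha\zeta\big(4\|e_t\|+2\|V\|\big).$$
Using $\|f\|/\sqrt H\le\|f\|_M\le\sqrt2\|f\|$ and $\sqrt{1-\alpha}\le1-\alpha/2$, we get
$$\|e_{t+1}\|_M\le(1-\alpha/4)\|e_t\|_M+3\alpha\zeta\|V\|.$$
Hence $\|e_{t_0}\|\le\sqrt H\,\big(\sqrt2\,e^{-\alpha t_0/4}+12\zeta\big)\|V\|\le\varepsilon\|V\|$. Restoring constants, this says that $\sigma(V-v_{t_0})\le\varepsilon\sigma(V)$.

**The constant term.** If $H\ge1/(1-\gamma)$, we use the spare backprojection to replace $v=v_{t_0}$ by
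$$v+\frac{R+\gamma\tilde Pv-v}{1-\gamma}.$$
Since $\tilde P$ preserves means, this function has mean $\rho(R)/(1-\gamma)=\rho(V)$. Its error is at most $((1+2H)\varepsilon+2\zeta)\sigma(V)\le3H\varepsilon\,\sigma(V)$. We compensate by running the algorithm with $\varepsilon/(3H)$ in place of $\varepsilon$.

**Cost.** We keep one table for each connected cluster of at most $K$ variables. A graph of maximum degree $\Delta$ has at most $n(e\Delta)^k$ connected sets of size $k$. At most $3^K$ summands of (2) act nontrivially on any one table. We have now proved our main result.

**Theorem 4.2:** *Let $P$ be balanced, let $R$ have order $b$, let $H\ge2$ satisfy (4), and let $0<\varepsilon<1$. From the local tables, the algorithm computes a function $\hat V$ of order*
$$K=O\big(H\log^7(H/\varepsilon)\big)$$
*with $\sigma(V-\hat V)\le\varepsilon\,\sigma(V)$. If $H\ge1/(1-\gamma)$, then also $\|V-\hat V\|\le\varepsilon\,\sigma(V)$. For bounded domain sizes and an interaction graph of bounded degree, the algorithm uses $n\,2^{O(K)}$ arithmetic operations, with a constant that also depends on these two bounds.*

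The variables of a DBN are updated simultaneously and read one another, so a DBN is not itself a layer. If it is reversible, we can separate reading from writing by keeping two copies of the state.

**Corollary 4.3:** *Let $P(\mathbf x'\mid\mathbf x)=\prod_iP(x_i'\mid\mathbf x)$ be a DBN of bounded in-degree that is reversible with respect to $\rho$. Let $R$ have bounded order, and let $H=1/(1-\gamma)\ge2$. Then some $\hat V$ of order $O(H\log^7(H/\varepsilon))$ satisfies $\|V-\hat V\|\le\varepsilon\,\sigma(V)$. The constant depends only on the in-degree and the order of $R$.*

**Proof:** The distribution $\omega(\mathbf x,\mathbf y)=\rho(\mathbf x)P(\mathbf y\mid\mathbf x)$ is symmetric. Drawing $y_i$ from its table given $\mathbf x$ is therefore a conditional resampling under $\omega$, and so is drawing $x_i$ given $\mathbf y$. These moves form a balanced process with $\ell=2$ and $\eta=1$, which acts as $P^2$ on functions of $\mathbf x$. With discount $\gamma^2$ and reward $R+\gamma PR$, its value function is $V(\mathbf x)$. Theorem 4.2 gives an approximation $W(\mathbf x,\mathbf y)$. Set $\hat V(\mathbf x)=\sum_{\mathbf y}P(\mathbf y\mid\mathbf x)W(\mathbf x,\mathbf y)$. This multiplies the order by a constant and, by Jensen's inequality, does not increase the error. ∎

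For example, the corollary applies to every bounded-degree sigmoid network with symmetric weights, however large the weights are. Such networks are reversible [Peretto, 1984].

## 5 Lower bounds

In this section $H=1/(1-\gamma)\ge2$. Example 2.1 shows that stationarity of the whole step is not enough for Theorem 4.2.

The gap is needed as well. On the tree of that example, use two layers, one for each parity of depth, in which internal nodes multiply their own signs by those of their children. These moves are permutations, so they preserve the uniform distribution. Until the leaves are reached, $P^tR$ is a product of complete levels, and the deepest of them advances at every step. On a deep enough tree, the bound of Example 2.1 follows again.

The next two constructions use a complete binary tree of depth $h$, with $m=2^h$ leaves. The leaves hold signs $\mathbf z$ that never change and are uniform under $\rho$. We write $\chi(\mathbf z)$ for their product. Each process resamples the nodes of even depth in one layer and those of odd depth in another, and is balanced with parameters $(4,2,1)$.

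**Theorem 5.1:** *For every $H\ge2$, there is a balanced process with parameters $(4,2,1)$ and a single-variable reward bounded by 1, for which every function of order less than $2^{\lfloor H\rfloor}$ has max-norm error at least $H/5$.*

**Proof:** Take $h=\lfloor H\rfloor$. An internal node is either *off*, with value 0, or *on*, with the product of its children's values. It may be on only if both children are, and leaves count as on. Give each allowed pattern weight $\lambda^j$, where $j$ is the number of nodes that are on. A move resamples the status of one node given the others. The reward is the value of the root.

The statuses evolve independently of $\mathbf z$. On the states with all internal nodes off, we therefore have $V=c\,\chi(\mathbf z)$ for a constant $c$. As $\lambda\to\infty$, the root is on at any fixed time $t\ge h$ with probability tending to 1. Since $\gamma^hH\ge H/4$, we have $c\ge H/5$ for large $\lambda$. A function of order less than $m$ is uncorrelated with $\chi$ over these states, so it errs by at least $c$ at one of them. ∎

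This process computes quickly because it starts far from equilibrium. For the weighted norm, the computation must start from typical states. We give every node a clock and tie neighboring clocks together. The clocks then drift as a group, turning the computation on and off in time nearly linear in $m$.

**Theorem 5.2:** *For all sufficiently large $H$, there are $m=\Omega(H/\log^6H)$ and a balanced process with parameters $(4,2,1)$, domains of size $O(\log^3H)$ and a single-variable reward, such that every $\hat V$ of order less than $m$ has $\|V-\hat V\|\ge\sigma(V)/10$.*

*Moreover, there is a family of such balanced models on one graph, for which any linear space that approximates every member's value function within $\sigma(V)/20$, in that member's weighted norm, has dimension at least $\frac34\,2^m$.*

**Proof:** *The process.* Let $B=2h^2$ and $q=16hB$. Node $v$ has a clock $\theta_v\in\mathbb Z_q$, and $|\cdot|$ denotes cyclic distance to 0. A clock configuration is allowed if $|\theta_u-\theta_v|\le B$ on every edge. On allowed configurations, let
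$$\nu(\theta)\propto\exp\Big(-\frac1h\sum_{\text{edges }uv}|\theta_u-\theta_v|\Big).$$
Under $\nu$, the root clock is uniform, and it and the edge increments are mutually independent.

A node at depth $j$ is *on* if $|\theta_v|\le q/8+jB$. If a node is on, so are its children. Each node also has a register, which is 0 when the node is off. When the node is on, the register holds $z_v$ at a leaf, and the product of the children's registers elsewhere. All the data at a node form one variable.

Under $\rho$, the signs are independent of $\theta\sim\nu$. A move resamples one clock given the others and recomputes that node's register. No other register has to change, because a node whose parent is on must stay on. The reward is the root's register.

It follows that $V=\chi(\mathbf z)W(\theta)$, where $W$ is the value function of the clocks for the reward $R_0=\mathbf 1[\text{root on}]$. We have $0\le W\le H$ and $\nu(W)\ge H/4$. On the event $F=\{|\theta_{\rm root}|>q/4\}$, which has probability $1/2-1/q$, every node is off. We will show that
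$$\nu(W\mathbf 1_F)\ge H/10.\tag{7}$$

*Single clocks have little effect on $W$.* From $(I-\gamma P)W=R_0$ and $\gamma\ge1/2$,
$$\|W\|^2-\|PW\|^2\le2\langle W,(I-P)W\rangle\le4H.$$
We now use the argument of Anshu *et al.* [2016]. Write $P=L_1L_2$. Put $\psi_0=L_2W$, and apply the projections of $L_1$ one at a time, obtaining $\psi_1,\psi_2,\dots$ and finally $PW$. By Pythagoras, $\sum_j\|\psi_j-\psi_{j-1}\|^2\le4H$.

For $v$ in layer $L_1$, we have $A_vPW=0$. For $v$ in layer $L_2$, we have $A_v\psi_0=0$. A projection at a node not adjacent to $v$ commutes with $A_v$, and so cannot increase $\|A_v\psi_j\|$. One at a neighbor increases it by at most $\|\psi_j-\psi_{j-1}\|$. Degrees are at most 3, so $\sum_v\|A_vPW\|^2\le9\cdot4H$. Since $W=R_0+\gamma PW$,
$$\sum_v\|A_vW\|^2\le49H.$$

*Advancing all clocks has little effect on $W$.* Pass from $\theta$ to $\theta+1$ by advancing the clocks in depth-first preorder. Let $\theta^j$ be the configuration after $j$ changes. Suppose that no edge of $\theta$ has $|\theta_u-\theta_v|=B$. This fails with probability at most $4me^{-B/h}\le4e^{-h}$.

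Every $\theta^j$ is then allowed. At most $h+1$ edges join an advanced clock to one not yet advanced, so $\nu(\theta)\le e^2\nu(\theta^j)$. If the $j$th change is at $v$, then $E_vW$ is the same before and after it, and
$$|W(\theta^j)-W(\theta^{j-1})|\le|A_vW(\theta^j)|+|A_vW(\theta^{j-1})|.$$
Each map $\theta\mapsto\theta^j$ is injective, and there are fewer than $2m$ nodes. Hence
$$\mathbb E_\nu|W(\theta+1)-W(\theta)|\le4e^{-h}H+2e^2\sum_v\|A_vW\|\le4e^{-h}H+150\sqrt{mH}.$$
Choose the largest $h$ with $H\ge C2^hh^6$, where $C$ is a large absolute constant. Then $m=\Omega(H/\log^6H)$, and for large $H$ the right side is at most $H/(100q)$.

Let $\bar W$ be the average of $W$ over all $q$ common shifts of the clocks. Since $\nu$ is shift invariant, $\nu(|W-\bar W|)\le H/100$. The function $\bar W$ depends only on the edge increments, so it is independent of $F$. Thus
$$\nu(W\mathbf 1_F)\ge\Big(\frac12-\frac1q\Big)\frac H4-\frac H{100},$$
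which proves (7).

*Conclusion.* On $F$ all registers are 0, and a term with fewer than $m$ variables misses some leaf. Every $\hat V$ of order less than $m$ is therefore orthogonal to $\chi\mathbf 1_F$. By (7) and Cauchy–Schwarz, $\|V-\hat V\|\ge H/10\ge\sigma(V)/10$.

For the second claim, let any chosen set of leaves use 1 in place of $z_v$ in their registers. This gives $2^m$ balanced models whose stationary distributions coincide on $F$. Restricted to $F$, their value functions are orthogonal and have norm at least $H/10$. A space within $H/20$ of each captures at least $3/4$ of each squared norm. By Bessel's inequality, these fractions sum to at most the dimension of the space. ∎

## 6 Policy evaluation and improvement

We now add an agent, whose actions need not preserve $\rho$. Each action $a\in\mathcal A$ is an arbitrary move $Q_a$ with a scope of at most $b$ variables. It is followed by one step of a balanced environment $P$. The rewards $R_a$ have order $b$. Let $H=1/(1-\gamma)\ge2$ and $V_{\max}=H\max_a\|R_a\|_\infty$.

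We assume that $\rho$ has full support, and that every value of every variable has conditional probability at least $\lambda>0$ given the other variables. As in Koller and Parr [1999], a *region-based* policy $\pi$ partitions the states by partial assignments and takes one action in each region. We suppose that each assignment mentions at most $d$ variables.

Koller and Parr observed that a weighted approximation can be poor at the states an improved policy would visit. Here, local actions can leave $\rho$ only at a limited rate. An action changes at most $b$ variables, so $\rho Q_a\le\lambda^{-b}\rho$ pointwise. Put $\Lambda=|\mathcal A|\lambda^{-b}$. If the current state has a law at most $c\rho$, then however the action is chosen, the next state has a law at most
$$c\sum_a\rho Q_aP\le c\Lambda\rho.\tag{8}$$
The accuracy in Theorem 3.1 improves exponentially with $s$, so we can absorb this growth at polynomial cost.

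**Theorem 6.1:** *Under these assumptions, let $0<\varepsilon<1$ and $T=\lceil H\ln(2/\varepsilon)\rceil$. There is a function $\hat V$ of order*
$$O\big(Td+T^3\log(2\Lambda)\log^2(2T\log(2\Lambda))\big)$$
*with the following properties when the initial state $\mathbf X_0$ is drawn from $\rho$.*

*(a) Under every policy, possibly history dependent, and for every $t\le T$,*
$$\mathbb E\big[(\hat V-V^\pi)^2(\mathbf X_t)\big]\le\varepsilon^2V_{\max}^2.$$

*(b) Let $\mathcal T_af=R_a+\gamma Q_aPf$. Let $\pi'$ choose an action maximizing $\mathcal T_a\hat V$, and let $G=\max_a\mathcal T_aV^\pi-V^\pi\ge0$ be the true one-step gain. Then*
$$\rho(V^{\pi'})\ge\rho(V^\pi)+\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi'}G(\mathbf X_t)-3\varepsilon HV_{\max}.$$

**Proof:** Let $Q_\pi$ and $R_\pi$ agree with $Q_a$ and $R_a$ wherever $\pi$ chooses $a$. Summing over regions shows that $R_\pi$ has order $b+d$, and that $Q_\pi$ raises the order by at most $b+d$. Since $\rho Q_\pi\le\Lambda\rho$, Jensen's inequality gives $\|Q_\pi\|\le\Lambda$.

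Starting from zero, define
$$v_{t+1}=R_\pi+\gamma Q_\pi Pv_t,\qquad\hat v_{t+1}=R_\pi+\gamma Q_\pi\tilde P\hat v_t,$$
and put $\hat V=\hat v_T$. Choose $s=O(T\log(2\Lambda))$ so that $\xi\le(\varepsilon/2)(2\Lambda^2)^{-T}$. Then choose the least $K\ge2s$ with $K\ge T(w+b+d)$. This gives the stated order, and Theorem 3.1 applies at every step.

Since $|v_t|\le V_{\max}$,
$$\|\hat v_{t+1}-v_{t+1}\|\le2\Lambda\|\hat v_t-v_t\|+\Lambda\xi V_{\max}.$$
Hence $\|\hat V-v_T\|\le(2\Lambda)^T\xi V_{\max}\le\Lambda^{-T}\varepsilon V_{\max}/2$. By (8), the law of $\mathbf X_t$ is at most $\Lambda^T\rho$. Also $|v_T-V^\pi|\le\gamma^TV_{\max}\le\varepsilon V_{\max}/2$ everywhere. Part (a) follows.

For (b), telescoping along a trajectory of $\pi'$ gives
$$\rho(V^{\pi'})-\rho(V^\pi)=\sum_t\gamma^t\,\mathbb E_{\pi'}\big[(\mathcal T_{\pi'}V^\pi-V^\pi)(\mathbf X_t)\big].$$
The integrand falls short of $G$ by at most $2\max_aQ_aP|\hat V-V^\pi|$. For $t<T$, the expected shortfall is at most $2\varepsilon V_{\max}$. To see this, apply (a) at time $t+1$ to the policy that follows $\pi'$ and then takes the maximizing action. For $t\ge T$, the shortfall is at most $2V_{\max}$, and $\sum_{t\ge T}\gamma^t\le\varepsilon H/2$. Summing proves (b). ∎

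## 7 Discussion and conclusions

For balanced processes with fixed parameters and local rewards, the worst-case order needed for a small constant relative error is $H$, up to logarithmic factors. For general factored processes it is exponential in $H$. Our result also supplies the missing premise in the analysis of Koller and Parr [1999]. With exact stationary weights, alternating dynamic programming and projection loses at most a factor $(1-\gamma^2)^{-1/2}$ against the best function in the space [Van Roy, 1998]. For balanced processes, the clusters of Theorem 4.2 therefore make that procedure accurate.

Our own algorithm needs no weights. It applies, for example, to the Gibbs sampler for weighted independent sets, including parameters for which approximate sampling is impossible in polynomial time unless NP = RP [Sly, 2010].

The closest earlier approximation results truncate to a neighborhood in the network. Qu *et al.* [2022] obtain decay with distance from discounting. Qu *et al.* [2020] obtain it for average reward under a weak coupling condition, which Chakraborty *et al.* [2026] relax to a bound on a spectral radius. These are max-norm guarantees, like the bounds used for factored planning by Guestrin *et al.* [2003]. Theorem 5.1 shows that no max-norm argument can give our bound. Allender *et al.* [2002] gave complexity-theoretic evidence against compact value functions for general factored dynamics. Our lower bounds concern linear architectures and are unconditional.

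Several of our tools come from elsewhere. Arad *et al.* [2012] replaced a product of commuting projections by a low-degree polynomial in their sum, in order to bound entanglement in quantum ground states. Section 3 adapts that idea, using (1) to remove the size of the system. Polynomials like $p$ go back to Kahn *et al.* [1996]. Carne [1985] used Chebyshev expansions for reversible chains, and Concus and Golub [1976] preconditioned by the symmetric part. Lemma 4.1 extends an estimate of Delyon and Delyon [1999] for products of projections. The process in Theorem 5.2 is a parallel form of Brownian computation [Bennett, 1982], and its depth-first paths follow Berger *et al.* [2005].

The results have clear limits. Balance is a real restriction, and a generic DBN does not satisfy it. The algorithm is exponential in the order and has large constants; simulation remains the cheaper way to evaluate a single state. Theorem 6.1 concerns distributions reachable from the environment's stationary distribution within a bounded time, and it does not cover the controlled process's own steady state. It also gives only one step of improvement, since the greedy policy need not have short rules. We do not bound the order of optimal value functions. Finding conditions on the actions under which such a bound holds is the natural next question.
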